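# THE WORST-CASE COST OF IRRELEVANT DISCRETE REGRESSORS IN CROSS-VALIDATED KERNEL REGRESSION

Claude

*Autonomous unpublished manuscript*

Ouyang, Li, and Racine (2009) found that cross-validation can fail to remove irrelevant regressors from a kernel regression whose regressors are all discrete. We ask how large the resulting error can be. There are $r$ irrelevant regressors with at most $c$ categories each. As a group they are independent of the response and the relevant regressors, and their joint distribution is any that gives every cell positive probability. The relevant part of the model is held fixed, and the sample size $n$ tends to infinity before the worst distribution is chosen. With the ordered kernel, $r\ge2$, and $r^2\log c$ large, the worst-case added squared error has exact order $r^2(\log c)/n$. With the unordered kernel it is at most of order $r^2\log(2r)/n$, however many categories there are, and for large $r$ it is at least of order $r^2/n$.

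## 1. INTRODUCTION

Kernel smoothing of categorical variables goes back to Aitchison and Aitken (1976). In regression it is usually combined with least squares cross-validation (CV), with one smoothing parameter for each regressor (Racine and Li, 2004). Part of its appeal is that irrelevant regressors need not be identified in advance. When a relevant continuous regressor is present, CV removes them asymptotically (Hall, Li, and Racine, 2007).

Ouyang, Li, and Racine (2009), hereafter OLR, found that matters are different when every regressor is discrete. Irrelevant regressors then survive with positive limiting probability, and the estimator loses efficiency while keeping the root-$n$ rate. OLR do not quantify the loss. They treat an unordered and an ordered kernel and state the same conclusions for both. Heiler and Mareckova (2021) later studied a different shrinkage estimator for this type of model.

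In this paper we determine how good a distribution-free guarantee for the OLR estimator can be. We measure the cost of the irrelevant regressors in units of $\sigma^2/n$, the cost of estimating one superfluous parameter. Suppose there are $r$ of them, with at most $c$ categories each, so that the frequency estimator can pay of order $c^r$. Under the independence assumption of OLR, with the relevant part of the model fixed, we obtain three results.

1. For every joint distribution of the irrelevant regressors, CV pays at most of order $r^2\log c$.
2. With the ordered kernel and $r\ge2$, this order is attained once $r^2\log c$ is large. In particular, $r$ binary regressors can cost of order $r^2$, although only $r$ parameters are tuned. One ordered regressor and one binary regressor together can cost an arbitrarily large amount.
3. With the unordered kernel, the cost is at most of order $r^2\log(2r)$ for every number of categories.

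The closest general theory concerns selection among linear smoothers by the criterion of Mallows (1973), whose link with leave-one-out CV is classical (Li, 1987). Kneip (1994) and Bellec and Yang (2019) obtain bounds free of the dimension for totally ordered families of symmetric matrices, and for finite unions of such families.¹ Tibshirani and Rosset (2019) and Cauchois, Ali, and Duchi (2021) treat finite families. The bounds of the latter allow nonsymmetric matrices but depend on the size of the family and on the largest operator norm. The OLR smoothers form an $r$-parameter continuum of matrices that are in general nonsymmetric and do not commute, so these results do not give ours. Conn and Li (2019) prove an oracle inequality for $K$-fold CV with Gaussian kernels. Le, Nguyen, and Nguyen (2026) give upper and lower bounds on the pseudo-dimension of general tuning problems. We know of no earlier lower bound of the present kind on the error of the OLR estimator, and of no upper bound that is free of the number of categories.

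Our results have two limitations. Like those of OLR, they concern a fixed distribution as $n\to\infty$, and the distributions that attain the lower bound are extremely unbalanced. Also, for the unordered kernel with an unrestricted number of categories, our bounds differ by a factor of order $\log r$. The proofs do not use the theorems of OLR.

## 2. THE COST OF IRRELEVANT REGRESSORS: THE GENERAL CASE

Let $X=(\overline X,\widetilde X)$. The vector $\overline X$ collects the relevant regressors. It takes $m$ values $a$, with probabilities $\bar p(a)$. The vector $\widetilde X$ collects $r\ge1$ irrelevant regressors. It takes values $x$ in

$$\mathcal D=\prod_{s=1}^r\{0,\dots,c_s-1\},\qquad c_s\ge2,$$

with probabilities $p(x)$, and we write $M=|\mathcal D|$. Put $g(a)=\mathrm E(Y\mid\overline X=a)$, $\sigma^2(a)=\mathrm{var}(Y\mid\overline X=a)$, and $\sigma^2=\max_a\sigma^2(a)$.

**Assumption 1.** The observations $(X_i,Y_i)$ are independent copies of $(X,Y)$, with $\mathrm EY^2<\infty$ and $\sigma^2>0$. The range of $X$ is a finite product of sets $\{0,1,\dots\}$, and every cell has positive probability.

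**Assumption 2.** $(Y,\overline X)$ is independent of $\widetilde X$, and $g$ is not constant in any component of $\overline X$.

The independence is condition (9) of OLR. The components of $\widetilde X$ may depend on one another in any way.

For cells $z,z'$ of $X$, the product kernel is

$$L(z,z',\lambda)=\prod_s\lambda_s^{d_s(z_s,z'_s)},\qquad \lambda_s\in[0,1],\quad 0^0=1.\tag{1}$$

The *unordered* kernel has $d_s(i,j)=\mathbf 1(i\ne j)$, and the *ordered* kernel has $d_s(i,j)=|i-j|$. They coincide for a binary regressor. Throughout, each relevant regressor may use either kernel. The estimator is

$$\hat g(z)=\frac{\sum_iY_iL(X_i,z,\lambda)}{\sum_iL(X_i,z,\lambda)}.\tag{2}$$

It is evaluated at a global minimizer² $\hat\lambda$ of $CV(\lambda)=\sum_i[Y_i-\hat g_{-i}(X_i)]^2$, where $\hat g_{-i}$ omits observation $i$.

An investigator who knew which regressors were irrelevant could use $\overline Y_a$, the mean response among observations with $\overline X_i=a$. We define the *cost* of the irrelevant regressors by

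$$R_n=\frac n{\sigma^2}\sum_{a,x}\bar p(a)p(x)\,[\hat g(a,x)-\overline Y_a]^2.\tag{3}$$

Replacing $\overline Y_a$ by $g(a)$ in (3) gives the scaled integrated squared error. This changes $R_n^{1/2}$ by at most a variable whose square has a limit law dominated by $\chi^2_m$. For fixed $m$, the orders found below therefore hold for the integrated squared error as well.

We use $C$ for an absolute constant whose value may change from line to line.

**THEOREM 2.1.** *Let Assumptions 1 and 2 hold, with either kernel for each regressor. For every $u\ge0$,*

$$\limsup_{n\to\infty}\Pr\{R_n>C(r\log M+r\log m+u)\}\le7e^{-u}.$$

*If CV is instead minimized with every $\lambda_s$ restricted to $\{0,1\}$, the same bound holds with the threshold $C(r+\log m+u)$.*

Appendix A contains the proof.

When all $c_s\le c$, the leading term $r\log M$ is at most $r^2\log c$. In view of the second statement, one might expect the true order to be $r$, with one unit for each tuned parameter. The next theorem shows that the larger order is the correct one.

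**THEOREM 2.2.** *There is an absolute constant $c_0>0$ with the following property. Fix $\delta>0$ and any law of $(Y,\overline X)$ allowed by Assumptions 1 and 2. Let $r\ge2$ and $c\ge2$, with $r^2\log c$ larger than a number depending only on $m$ and $\delta$. Then there is a positive distribution $p$ on $\{0,\dots,c-1\}^r$ such that, under Assumptions 1 and 2 and with the ordered kernel for the irrelevant regressors,*

$$\liminf_{n\to\infty}\Pr\{R_n\ge c_0\,r^2\log c\}\ge1-\delta.$$

*When $r=2$, the second irrelevant regressor may be taken to be binary.*

This theorem is also proved in Appendix A.

For $r\ge3$, the construction has about $r/3$ groups of rare cells, with at least $c^{r/3}$ cells in each group. Two smoothing parameters control each group. They can leave any one of its cells unsmoothed while the others are absorbed into more frequent neighbors. The criterion can therefore be lowered by fitting the largest noise value in every group, and the total reduction is of order $r^2\log c$. The use of a real parameter to carry many binary digits is familiar from the bit-extraction method (Bartlett, Harvey, Liaw, and Mehrabian, 2019; Le et al., 2026). We do not need to locate the CV minimizer, because we show that a reduction of this size forces a cost of the same order.

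For binary regressors, the two theorems show that in the worst case continuous smoothing costs of order $r$ times as much as letting CV keep or drop each regressor.

## 3. THE COST OF IRRELEVANT REGRESSORS: THE UNORDERED CASE

The bound of Theorem 2.1 grows with the number of categories. For the unordered kernel this dependence can be removed.

**THEOREM 3.1.** *Let Assumptions 1 and 2 hold, and let every irrelevant regressor use the unordered kernel. Then, for all $c_1,\dots,c_r$, all $p$, and all $u\ge0$,*

$$\limsup_{n\to\infty}\Pr\{R_n>C(r^2\log(2r)+r\log m+u)\}\le12e^{-u}.$$

Appendix B contains the proof.

The reason is combinatorial. A smoother with few effective degrees of freedom can single out only a few categories of each regressor. Which categories these are depends on $\lambda$. However, the unordered kernel distinguishes categories only through their probabilities. If it singles out one combination of categories, it must single out part of every more probable combination on the same regressors. The sunflower lemma of Erdős and Rado (1960) turns this into a bound, free of the $c_s$, on the number of combinations that such smoothers can single out.

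### 3.1. The Two Kernels Compared

Fix the law of $(Y,\overline X)$. Let $\mathcal C_{\rm ord}(r,c)$ be the supremum of $\limsup_n\mathrm{median}(R_n)$ over all positive distributions $p$ with $\max_sc_s\le c$, when the irrelevant regressors use the ordered kernel. Define $\mathcal C_{\rm un}(r,c)$ in the same way for the unordered kernel. The three theorems give the following, where the last lower bound is the case $c=2$ of Theorem 2.2.

**COROLLARY 3.1.** *Let Assumptions 1 and 2 hold. If $r\ge2$ and $r^2\log c$ is sufficiently large in terms of $m$, then*

$$C^{-1}r^2\log c\le\mathcal C_{\rm ord}(r,c)\le Cr^2\log c.$$

*For every $r$ we have $\sup_c\mathcal C_{\rm un}(r,c)<\infty$. If $r$ is sufficiently large in terms of $m$, then for all $c\ge2$,*

$$C^{-1}r^2\le\mathcal C_{\rm un}(r,c)\le Cr^2\log\min(c,r).$$

The difference is caused by the kernel. On the two-regressor distributions of Theorem 2.2, the ordered kernel pays of order $\log c$, while the unordered kernel applied to the same data pays an amount bounded in $c$. We have not determined whether the logarithm in the last upper bound is needed, or whether $\mathcal C_{\rm ord}(1,c)$ is bounded.

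## NOTES

1. That literature calls such families ordered smoothers. The term refers to the ordering of the matrices and has no connection with the ordered kernel.

2. With probability tending to one, every cell contains at least two observations. Then $CV$ is continuous and has a minimizer. Any measurable choice of minimizer may be used.

## REFERENCES

Aitchison, J. & C.G.G. Aitken (1976) Multivariate binary discrimination by the kernel method. *Biometrika* 63, 413–420.

Bartlett, P.L., N. Harvey, C. Liaw, & A. Mehrabian (2019) Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research* 20(63), 1–17.

Bellec, P.C. & D. Yang (2019) The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517.

Boucheron, S., G. Lugosi, & P. Massart (2013) *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press.

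Cauchois, M., A. Ali, & J. Duchi (2021) A comment and erratum on "Excess optimism: How biased is the apparent error of an estimator tuned by SURE?" arXiv:2112.14353.

Conn, D. & G. Li (2019) An oracle property of the Nadaraya–Watson kernel estimator for high-dimensional nonparametric regression. *Scandinavian Journal of Statistics* 46, 735–764.

de la Peña, V.H., M.J. Klass, & T.L. Lai (2004) Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability* 32, 1902–1933.

Erdős, P. & R. Rado (1960) Intersection theorems for systems of sets. *Journal of the London Mathematical Society* 35, 85–90.

Hall, P., Q. Li, & J.S. Racine (2007) Nonparametric estimation of regression functions in the presence of irrelevant regressors. *Review of Economics and Statistics* 89, 784–789.

Heiler, P. & J. Mareckova (2021) Shrinkage for categorical regressors. *Journal of Econometrics* 223, 161–189.

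Kneip, A. (1994) Ordered linear smoothers. *Annals of Statistics* 22, 835–866.

Le, T.Q., A.T. Nguyen, & V.A. Nguyen (2026) Provably data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2602.02406.

Li, K.-C. (1987) Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set. *Annals of Statistics* 15, 958–975.

Mallows, C.L. (1973) Some comments on $C_p$. *Technometrics* 15, 661–675.

Ouyang, D., Q. Li, & J.S. Racine (2009) Nonparametric estimation of regression functions with discrete regressors. *Econometric Theory* 25, 1–42.

Racine, J.S. & Q. Li (2004) Nonparametric estimation of regression functions with both categorical and continuous data. *Journal of Econometrics* 119, 99–130.

Sauer, N. (1972) On the density of families of sets. *Journal of Combinatorial Theory, Series A* 13, 145–147.

Tibshirani, R.J. & S. Rosset (2019) Excess optimism: How biased is the apparent error of an estimator tuned by SURE? *Journal of the American Statistical Association* 114, 697–712.

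## APPENDIX A: Proofs of Theorems 2.1 and 2.2

### A.1. Preliminaries

**The smoothing matrices.** Split $\lambda=(\bar\lambda,\tilde\lambda)$ into its relevant and irrelevant parts. For $x,y\in\mathcal D$, let $L_{xy}$ be the factor of (1) that belongs to the irrelevant regressors. Let $q$ be the unit vector with entries $p(x)^{1/2}$. Define $M\times M$ matrices, all continuous in $\tilde\lambda\in[0,1]^r$, by

$$W_{xy}=\frac{p(y)L_{xy}}{\sum_{y'}p(y')L_{xy'}},\qquad S_{xy}=\Big(\frac{p(x)}{p(y)}\Big)^{1/2}W_{xy},\qquad A=(I-qq')S.$$

Then $Sq=q$ and $\operatorname{tr}S=\operatorname{tr}A+1$. At $\tilde\lambda=\mathbf 1$ we have $S=qq'$ and $A=0$. Also,

$$S_{xy}^2=W_{xx}W_{xy}L_{xy}\le\min(W_{xy},L_{xy})\le1.\tag{A.1}$$

Both univariate kernels are positive semidefinite, being an equicorrelation matrix and an AR(1) correlation matrix. So $(L_{xy})$ is positive semidefinite, and $S$ is a positive diagonal matrix times a positive semidefinite one. Its eigenvalues are therefore real and nonnegative. The same holds for $A$: in an orthonormal basis beginning with $q$, the matrix $S$ is block upper triangular, and $A$ results from setting its first row to zero.

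**The noise.** Let $\overline Y_{ax}$ be the mean response in cell $(a,x)$. Let $Z^n_a\in\mathbb R^M$ have entries $\sigma^{-1}\{n\bar p(a)p(x)\}^{1/2}\{\overline Y_{ax}-g(a)\}$. By the central limit theorem, $Z^n=(Z_a^n)_a$ converges in distribution to $Z=(v_a^{1/2}G_a)_a$. Here the $G_a$ are independent $N(0,I_M)$ vectors and $v_a=\sigma^2(a)/\sigma^2$. Thus $\max_av_a=1$ and $v:=\sum_av_a\le m$.

For an $M\times M$ matrix $B$, put

$$Q(B)=\sum_a\|BZ_a\|^2,\qquad U(B)=\sum_aZ_a'BZ_a-v\operatorname{tr}B,\qquad\Delta(B)=\log\det(I+B'B).$$

Let $\Psi(\tilde\lambda)=Q(I-S)+2v\operatorname{tr}S$, and for $t>0$ define

$$\Gamma(Z)=\Psi(\mathbf 1)-\min_{\tilde\lambda}\Psi(\tilde\lambda),\qquad\Xi_t(Z)=\max_{\tilde\lambda}\{U(A)-2tQ(A)\}.$$

Both are nonnegative continuous functions of $Z$. For a set $\mathcal T$ of matrices, $\mathcal N(\mathcal T,\varepsilon)$ is the least number of sets of Frobenius diameter at most $\varepsilon$ that cover $\mathcal T$. It does not increase when we take a subset, take the closure, or multiply on the left by $I-qq'$.

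**Gaussian quadratic forms.** If $G$ is a standard normal vector and $B$ is symmetric, then for $y>0$,

$$\Pr\{G'BG-\operatorname{tr}B>2\|B\|_F\sqrt y+2\|B\|_{\rm op}\,y\}\le e^{-y}.\tag{A.2}$$

See Boucheron, Lugosi, and Massart (2013, Example 2.12).

**Counting sign patterns.** For affine functions $f_1,\dots,f_K$ on $\mathbb R^r$, the vector $(\mathbf 1(f_i>0))_i$ takes at most $(K+1)^r$ values. This is the standard bound for half-spaces, a consequence of Sauer (1972).

We use it as follows. Take affine functions $\ell_1,\dots,\ell_K$ and numbers $\zeta,\delta>0$. Compare every difference $\ell_i-\ell_j$ with the levels $-\zeta,-\zeta+\delta,\dots$, stopping at the first nonnegative level. This divides $\mathbb R^r$ into at most

$$\{K^2(\zeta/\delta+3)\}^r\tag{A.3}$$

*classes*. A difference that is at most $-\zeta$ at one point of a class is at most $-\zeta$ throughout the class. A difference that lies in $(-\zeta,0]$ at one point varies by at most $\delta$ over the class.

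### A.2. Proofs

**Proof of Theorem 2.1.** Lemmas A.3 and A.4 below show that, for $t\ge1/16$ and $u\ge0$,

$$\Pr\big\{\Xi_t(Z)>C\{r\log M+r\log(16tm)+u\}/t\big\}\le7e^{-u}.\tag{A.4}$$

By Lemma A.1, $R_n\le4\Xi_{1/8}(Z^n)+o_p(1)$. Since $\Xi_{1/8}(Z^n)$ converges in distribution to $\Xi_{1/8}(Z)$, the first statement follows.

The upper bound in Lemma A.1 needs only to compare $\hat\lambda$ with $\lambda=0$ and with $(\bar\lambda,\tilde\lambda)=(0,\mathbf 1)$. It therefore holds for the restricted search, with the maximum in $\Xi_{1/8}$ taken over at most $2^r$ matrices. Lemma A.3 with $h=r$ and $b=1$ gives the second statement. ∎

**Proof of Theorem 2.2.** Put $H=r^2\log c$. Take the $J$ groups of $N$ cells, the anchors, and the distributions $p_\kappa$ from Lemma A.5. Since $J\log N\ge H/15$ and $J\le\log_2N$, we have $N\to\infty$ as $H\to\infty$.

Let $G=Z_a$ for an $a$ with $v_a=1$. If $S$ is the coordinate projection on a set $\mathcal A$ of cells, then

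$$Q(I-S)+2v\operatorname{tr}S\le\sum_a\|Z_a\|^2-\sum_{x\in\mathcal A}G_x^2+2m|\mathcal A|.$$

Also $\Psi(\mathbf 1)\ge\sum_a\|Z_a\|^2-\sum_a(q'Z_a)^2$. Let $\mathcal A$ consist of the anchors and the cell with the largest $G_x^2$ in each group, so that $|\mathcal A|\le3J$. Only finitely many sets $\mathcal A$ can arise, so Lemma A.5 gives

$$\Gamma(Z)\ge\sum_{j=1}^J\ \max_{x\in\text{group }j}G_x^2-6mJ-\sum_a(q'Z_a)^2-\rho_\kappa(Z),$$

where $\rho_\kappa(Z)\to0$ as $\kappa\to0$, for every $Z$. The law of $Z$ does not depend on $\kappa$, and $\sum_a(q'Z_a)^2$ has mean at most $m$.

For large $N$ we have $\Pr(G_x^2>\log N)\ge N^{-2/3}$. All $J$ maxima therefore exceed $\log N$ with probability at least $1-J\exp(-N^{1/3})$. Thus, if $H$ is large in terms of $m$ and $\delta$, we can fix $\kappa>0$ so that

$$\Pr\{\Gamma(Z)\ge H/20\}\ge1-\delta/2.$$

Now apply (A.4) to this distribution with $u=H$. We have $r\log M\le H$ and $r\le H$. For large $H$ we also have $r\log m\le H$, because $H/r\ge(H\log2)^{1/2}$. Hence, with probability at least $1-7e^{-H}$,

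$$\Xi_t(Z)\le CH\{3+\log(16t)\}/t.$$

Choose an absolute constant $t$ for which the right side is at most $H/80$. For large $H$, it follows that $\Gamma(Z)-2\Xi_t(Z)\ge H/40$ with probability at least $1-\delta$. Lemma A.1 and the convergence of $Z^n$ now give the theorem with $c_0=1/(400t)$. ∎

The first lemma reduces leave-one-out CV to the Gaussian problem. It accounts for the smoothing of the relevant regressors, which can affect the estimator at order $n^{-1/2}$.

**LEMMA A.1.** *Under Assumptions 1 and 2, for each fixed $t>0$,*

$$\frac{\Gamma(Z^n)-2\Xi_t(Z^n)}{4t}-o_p(1)\le R_n\le4\Xi_{1/8}(Z^n)+o_p(1).$$

**Proof.** In this proof $Q,U,\Psi,\Gamma$, and $\Xi_t$ are evaluated at $Z^n$. For a cell $z=(a,x)$, let $N_z$ be its count and $V_z$ its within-cell sum of squares. Write $g(z)=g(a)$ and $D_z=\sum_{z'}N_{z'}L(z,z',\lambda)\ge N_z$.

If $X_i=z$, then $Y_i-\hat g_{-i}(z)=\{Y_i-\hat g(z)\}/(1-D_z^{-1})$. Since $V_z/N_z\to\sigma^2(a)$ in probability, we have, uniformly in $\lambda$,

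$$CV(\lambda)-\sum_zV_z=\{1+O_p(n^{-1})\}\sum_zN_z\{\overline Y_z-\hat g(z)\}^2+2\sum_z\sigma^2(a)\frac{N_z}{D_z}+o_p(1).\tag{A.5}$$

*Step 1: the relevant components of $\hat\lambda$ are $O_p(n^{-1/2})$.* At $\lambda=0$, the right side of (A.5) is $O_p(1)$. So at $\hat\lambda$ we have $\hat g(z)-g(z)=O_p(n^{-1/2})$ for all $z$. Every cell mean has an error of the same order, and therefore

$$b_z:=D_z^{-1}\sum_{z'}N_{z'}L(z,z',\lambda)\{g(z')-g(z)\}=O_p(n^{-1/2})\quad\text{at }\lambda=\hat\lambda.$$

By the symmetry of $L$,

$$\tfrac12\sum_{z,z'}N_zN_{z'}L(z,z',\hat\lambda)\{g(z')-g(z)\}^2=-\sum_zN_zD_z\,g(z)\,b_z=O_p(n^{3/2}).$$

For each relevant regressor $s$, some pair of cells differs only in that regressor, has $d_s=1$, and has different values of $g$. Keeping only this pair on the left gives $\hat\lambda_s=O_p(n^{-1/2})$.

*Step 2: expansion of the criterion.* Let $\lambda$ be any random sequence with $\bar\lambda=O_p(n^{-1/2})$. Only cells with a different relevant part contribute to the numerator of $b_z$, and their kernel weights are $O_p(n^{-1/2})$. Replacing all counts by their expectations thus changes $b_z$ by $O_p(n^{-1})$. After this replacement, independence makes the factor $\sum_yp(y)L_{xy}$ cancel between numerator and denominator. So, up to $O_p(n^{-1})$, $b_{(a,x)}$ does not depend on $x$.

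The weight of cell $(a',y)$ in $\hat g(a,x)$ is $\mathbf 1(a'=a)W_{xy}+o_p(1)$. Let $f_a$ be the vector with entries $\sigma^{-1}\{n\bar p(a)p(x)\}^{1/2}\{\hat g(a,x)-g(a)\}$. We obtain

$$f_a=SZ_a^n+\beta_aq+o_p(1)=qq'Z_a^n+AZ_a^n+\gamma_aq+o_p(1),$$

where $\beta_a$ and $\gamma_a$ are $O_p(1)$ scalars, and $\beta_a=0$ if $\bar\lambda=0$. The corresponding vector for the estimator $\overline Y_a$ is $qq'Z_a^n+o_p(1)$. As $q'A=0$, the cost (3) at $\lambda$ is

$$R_n(\lambda)=Q(A)+\sum_a\gamma_a^2+o_p(1).\tag{A.6}$$

Substituting in (A.5) gives

$$\begin{aligned}\sigma^{-2}\Big\{CV(\lambda)-\sum_zV_z\Big\}&=\sum_a\|Z_a^n-f_a\|^2+2v\operatorname{tr}S+o_p(1)\\&=\Psi(\mathbf 1)+R_n(\lambda)-2U(A)+o_p(1).\end{aligned}$$

When $\bar\lambda=0$, the first line equals $\Psi(\tilde\lambda)+o_p(1)$.

*Step 3: comparison.* Compare $\hat\lambda$ with $(0,\tilde\lambda)$, where $\tilde\lambda$ minimizes $\Psi$. Write $\hat A$ for the value of $A$ at $\hat\lambda$. Using the definition of $\Xi_t$ and then (A.6), we get

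$$R_n+\Gamma\le2U(\hat A)+o_p(1)\le4tQ(\hat A)+2\Xi_t+o_p(1)\le4tR_n+2\Xi_t+o_p(1).$$

The lower bound follows from $R_n\ge0$. The upper bound follows from $\Gamma\ge0$ on taking $t=1/8$. ∎

The next inequality has the form used for self-normalized processes by de la Peña, Klass, and Lai (2004). It requires neither symmetry nor a bound on the operator norm.

**LEMMA A.2.** *If $B$ has real nonnegative eigenvalues, then for all $t>0$,*

$$\mathrm E\exp\{tU(B)-t^2Q(B)\}\le1,\qquad \mathrm E\exp\{-Q(B)/2\}\le\exp\{-\Delta(B)/2\}.$$

**Proof.** For $G\sim N(0,I_M)$,

$$\mathrm E\exp\{tG'BG-t^2\|BG\|^2\}=\det\{(I-tB)'(I-tB)+t^2B'B\}^{-1/2}.$$

After an orthogonal change of basis, $B$ is upper triangular with diagonal entries $\mu_j\ge0$. The determinant is the Gram determinant of the columns of $I-tB$ stacked above $tB$. Column $j$ has entries $1-t\mu_j$ and $t\mu_j$ in two rows where all earlier columns vanish. Its squared distance from their span is therefore at least

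$$1-2t\mu_j+2t^2\mu_j^2\ge e^{-2t\mu_j}.$$

Multiplying over $j$ shows that the expectation is at most $e^{t\operatorname{tr}B}$. Apply this to each $G_a$ with $tv_a$ in place of $t$. Independence and $v_a^2\le v_a$ give the first claim.

For the second, $Q(B)\ge\|BG_a\|^2$ when $v_a=1$, and $\mathrm E\exp(-\|BG_a\|^2/2)=\det(I+B'B)^{-1/2}$. ∎

**LEMMA A.3.** *Let $\mathcal T$ be a nonempty set of matrices with real nonnegative eigenvalues. Suppose $\log\mathcal N(\mathcal T,\varepsilon)\le h+b\log(1/\varepsilon)$ for $0<\varepsilon\le1$, where $h\ge b\ge1$. Fix $t\ge1/16$ and $u\ge0$, and put $w=h+b\log(16tm)+u$. With probability at least $1-7e^{-u}$, every $B\in\mathcal T$ satisfies*

$$U(B)-2tQ(B)\le Cw/t,\qquad Q(B)\ge\tfrac12\inf_{\mathcal T}\Delta-Cw.$$

**Proof.** We use a standard chaining argument. For $j\ge0$, put $\varepsilon_j=2^{-j}/(16tm)$. Choose an $\varepsilon_j$-net inside $\mathcal T$ with at most $\exp(w-u+bj)$ points. For $B\in\mathcal T$, let $B_j$ be a nearest point of this net. The increments $B_{j+1}-B_j$ have Frobenius norm at most $2\varepsilon_j$, and they take at most $\exp\{2(w-u)+b(2j+1)\}$ values.

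For a fixed matrix $V$ and $y\ge1$, (A.2) shows that

$$|U(V)|\le4\sqrt m\,\|V\|_F\,y\quad\text{and}\quad Q(V)\le5m\|V\|_F^2\,y$$

with probability at least $1-3e^{-y}$. Apply this to all increments at level $j$, with $y=3w(j+1)$. The total failure probability is at most $3\sum_je^{-u-j}<5e^{-u}$. Since $U$ is linear and $Q^{1/2}$ is a seminorm, summing over $j$ gives

$$|U(B-B_0)|\le Cw/t,\qquad Q(B-B_0)\le Cw/t^2\qquad\text{for all }B\in\mathcal T.$$

By Lemma A.2 and Markov's inequality, outside a further event of probability $2e^{-u}$, every point of the coarsest net satisfies

$$U(B_0)\le tQ(B_0)+w/t,\qquad Q(B_0)\ge\Delta(B_0)-2w.$$

Both claims now follow from $Q(B_0)\le2Q(B)+2Q(B-B_0)$. ∎

**LEMMA A.4.** *With either kernel for each regressor, and for $0<\varepsilon\le1$,*

$$\log\mathcal N(\{A(\tilde\lambda):\tilde\lambda\in[0,1]^r\},\varepsilon)\le Cr\log(M/\varepsilon).$$

**Proof.** It suffices to cover the matrices $S$ with $\tilde\lambda_s=e^{-\theta_s}$ and $\theta\in[0,\infty)^r$. The $M^2$ functions $\ell_{xy}=\log\{p(y)L_{xy}\}$ are affine in $\theta$. Form their classes with $\delta=\varepsilon/(3M)$ and $\zeta=2\log(1/\delta)$. By (A.3), the logarithm of the number of classes is at most $Cr\log(M/\varepsilon)$.

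Take $\theta,\theta'$ in one class and fix $x$. Let $y^*$ maximize $\ell_{xy}(\theta)$, and put $\rho_y=\exp(\ell_{xy}-\ell_{xy^*})$. Then $W_{xy}=\rho_y/\sum_{y'}\rho_{y'}$.

If $\rho_y\le\delta^2$ at $\theta$, the same holds at $\theta'$. For such $y$, (A.1) gives $0\le S_{xy}\le\delta$ at both points. These $\rho_y$ sum to at most $\delta$, whereas $\rho_{y^*}=1$.

For every other $y$, $\log\rho_y$ changes by at most $\delta$ between the two points. Hence $\log\sum_{y'}\rho_{y'}$ changes by at most $2\delta$, and $\log S_{xy}$ changes by at most $3\delta$. As $S_{xy}\le1$, every entry of $S$ changes by at most $3\delta$. The Frobenius distance is at most $3\delta M=\varepsilon$. ∎

It remains to construct the distributions used in Theorem 2.2.

**LEMMA A.5.** *Let $r,c\ge2$, and use the ordered kernel on $\mathcal D=\{0,\dots,c-1\}^r$. There are integers $J,N$ with $1\le J\le\log_2N$ and $J\log N\ge(r^2\log c)/15$, together with*

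- *$J$ disjoint groups of $N$ cells,*
- *at most $2J$ further cells, called anchors, and*
- *positive distributions $p_\kappa$ on $\mathcal D$, for $0<\kappa<1$,*

*such that the following holds. For every choice of one cell from each group, there are parameters $\tilde\lambda(\kappa)$ for which $S$ converges, as $\kappa\to0$, to the coordinate projection on the anchors and the chosen cells. When $r=2$, this is also true on $\{0,\dots,c-1\}\times\{0,1\}$.*

**Proof.** We give each cell a *depth* $\nu(x)\ge0$ and take $p_\kappa(x)$ proportional to $\kappa^{\nu(x)}$. For $\theta\in(0,\infty)^r$, put $\tilde\lambda_s=\kappa^{\theta_s}$ and $d_\theta(x,y)=\sum_s\theta_s|x_s-y_s|$. By (A.1), the off-diagonal entries of $S$ tend to zero. The diagonal entries are

$$S_{xx}=\Big\{\sum_y\kappa^{\nu(y)+d_\theta(x,y)-\nu(x)}\Big\}^{-1}.$$

Call $x$ *exposed* if $\nu(x)<\nu(y)+d_\theta(x,y)$ for all $y\ne x$. Then $S_{xx}\to1$. Call $x$ *covered* if $\nu(x)>\nu(y)+d_\theta(x,y)$ for some $y$. Then $S_{xx}\to0$.

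Anchors have depth zero and are always exposed. Only finitely many $\theta$ are used below. Every cell outside the anchors and the groups receives a depth larger than all the resulting distances and all the group depths. Such a cell is covered, and it does not prevent any anchor or group cell from being exposed. It remains to expose exactly the chosen cell in each group.

*Case $r=2$.* Take $J=1$, $N=c$, and the anchor $(0,0)$. The group consists of the cells $x_i=(i,1)$, $0\le i<c$, with $\nu(x_i)=c^2+i^2+i$. To choose $x_k$, set $\theta_1=2k+1$ and $\theta_2=c^2-k^2+\frac12$. Then

$$d_\theta(x_i,(0,0))-\nu(x_i)=\tfrac12-(i-k)^2.$$

So every $x_i$ with $i\ne k$ is covered, and $x_k$ satisfies the required inequality against the anchor. For $i<k$,

$$\nu(x_k)-\nu(x_i)=(k-i)(k+i+1)<(k-i)\theta_1=d_\theta(x_k,x_i).$$

For $i>k$ we have $\nu(x_i)>\nu(x_k)$. Hence $x_k$ is exposed.

*Case $r\ge3$.* Take $J=\lfloor r/3\rfloor$ and $N=c^{r-2J}$. Since $J\ge r/5$ and $r-2J\ge r/3\ge J$, the stated inequalities hold.

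Arrange the first $2J$ coordinates in pairs. Read the remaining coordinates as the base-$c$ digits of an *address* $i\in\{0,\dots,N-1\}$, and give them the weights $\theta_s=1,c,c^2,\dots$. Address $i$ is then at distance $i$ from address $0$ and at distance $N-1-i$ from address $N-1$.

For each $j\le J$, define the following cells. In all of them, every pair other than pair $j$ equals $(0,0)$.

| Cell | Pair $j$ | Address | Depth |
|---|---|---|---|
| anchor $y_j^-$ | $(0,1)$ | $0$ | $0$ |
| anchor $y_j^+$ | $(1,0)$ | $N-1$ | $0$ |
| $x_{ji}$ in group $j$, $0\le i<N$ | $(1,1)$ | $i$ | $2N$ |

To choose the cells $x_{j,k_j}$, give the two coordinates of pair $j$ the weights $2N-k_j+\frac12$ and $N+k_j+\frac32$. Both exceed $N$. We obtain

$$d_\theta(x_{ji},y_j^-)=2N+(i-k_j)+\tfrac12,\qquad d_\theta(x_{ji},y_j^+)=2N-(i-k_j)+\tfrac12.$$

If $i\ne k_j$, one of these is below $2N$, so $x_{ji}$ is covered. If $i=k_j$, both exceed $2N$. The other anchors differ from $x_{ji}$ in both coordinates of pair $j$, so their distances also exceed $2N$. All remaining cells have depth at least $2N$. Hence $x_{j,k_j}$ is exposed. ∎

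## APPENDIX B: Proof of Theorem 3.1

### B.1. Preliminaries

All irrelevant regressors now use the unordered kernel. Write $\tilde\lambda_s=e^{-\theta_s}$ with $\theta\in[0,\infty)^r$. For integers $k\ge1$, let $\Theta_k=\{\theta:\Delta(S)\le k\}$.

**Blocks.** A *letter* is a pair $(s,i)$ consisting of a coordinate and one of its categories. In this appendix $B$ denotes a *block*, that is, a set of letters with distinct coordinates. We write $T(B)$ for its set of coordinates. A cell $x$ is a block of $r$ letters, $x_V$ is its sub-block on the coordinates in $V$, and $x\cap y$ is the block on which $x$ and $y$ agree. Define

$$P(B)=\sum_{x\supseteq B}p(x),\qquad\theta(B)=\sum_{s\in T(B)}\theta_s,\qquad\phi(B)=\theta(B)+\log P(B),\qquad F(B)=\max_{B'\subseteq B}\phi(B').$$

With $D(x)=\sum_yp(y)e^{\theta(x\cap y)}$, we have $W_{xy}=p(y)e^{\theta(x\cap y)}/D(x)$. Put $W(x,B)=\sum_{y\supseteq B}W_{xy}$. Since $\theta\ge0$, for every $B\subseteq x$,

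$$\sum_{y:\,x\cap y=B}W_{xy}\le\frac{e^{\phi(B)}}{D(x)}\le W(x,B)\le1.\tag{B.1}$$

Let $e_B$ be the unit vector with entries $\{p(x)/P(B)\}^{1/2}\mathbf 1(x\supseteq B)$. Distinct blocks on the same coordinates give orthogonal vectors. For $B=x\cap y$,

$$S_{xy}=e_B(x)\,e_B(y)\,e^{\phi(B)}/D(x).\tag{B.2}$$

So $S$ is nonnegative and bounded entrywise by $\sum_Be_Be_B'$, which is a sum of $2^r$ orthogonal projections. Using $y\le(1+y)\log(1+y)$ for the squared singular values, we conclude that

$$\|S\|_{\rm op}\le2^r,\qquad\text{and}\qquad\|S\|_F^2\le5^rk\ \text{ on }\Theta_k.\tag{B.3}$$

**Strong blocks.** Put $\tau=(2r+6)\log2$ and $\psi(B)=\phi(B)-\tau|B|$. Call $B$ *strong* at $\theta$ if $\psi(B)>\psi(B')$ for every proper sub-block $B'$. The *alphabet* $\Lambda(\theta)$ is the set of letters that occur in strong blocks.

For any block $B$, let $B^*$ be a smallest sub-block among those maximizing $\psi$. Then $B^*$ is strong, and

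$$B^*\subseteq B\cap\Lambda(\theta),\qquad\psi(B^*)\ge\psi(B),\qquad F(B)\le\phi(B^*)+\tau r.\tag{B.4}$$

**The sunflower lemma** (Erdős and Rado, 1960). Any family of more than $d!\,K^d$ distinct sets of size $d$ contains $K+1$ sets whose pairwise intersections are all equal.

### B.2. Proofs

**Proof of Theorem 3.1.** For $k\ge1$, let $\mathcal T_k=\{A(\tilde\lambda):k-1\le\Delta(A(\tilde\lambda))<k\}$. We have $S'S=A'A+S'qq'S$, and the last term has rank at most one. The bound $\|S\|_{\rm op}\le2^r$ extends by continuity to all of $[0,1]^r$. On $\mathcal T_k$ it gives

$$\Delta(S)\le\Delta(A)+\log(1+4^r)<k+2r.$$

Each such $S$ is therefore a limit of matrices indexed by $\Theta_{k+2r}$. By Lemma B.3 below,

$$\log\mathcal N(\mathcal T_k,\varepsilon)\le Cr^2\log(2kr)+Cr\log(1/\varepsilon).$$

Apply Lemma A.3 to each nonempty $\mathcal T_k$, with $t=1/16$ and with $u+2\log k$ in place of $u$. The total failure probability is at most $7e^{-u}\sum_kk^{-2}\le12e^{-u}$. Outside this event, every $A\in\mathcal T_k$ satisfies

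$$U(A)-\frac{Q(A)}4=\Big\{U(A)-\frac{Q(A)}8\Big\}-\frac{Q(A)}8\le C\{r^2\log(2kr)+r\log m+u\}-\frac{k-1}{16}.$$

Maximizing over $k$ gives $\Xi_{1/8}(Z)\le C\{r^2\log(2r)+r\log m+u\}$. Lemma A.1 and the convergence of $Z^n$ complete the proof. ∎

The first lemma bounds the weight that a block keeps for itself,

$$\omega(B):=e_B'Se_B=\sum_{x\supseteq B}\frac{p(x)}{P(B)}W(x,B).$$

Its proof uses a pointwise form of the submodularity of entropy.

**LEMMA B.1.** *Every block satisfies $\omega(B)\ge2^{-2r-4}e^{\phi(B)-F(B)}$. Every strong block satisfies $\omega(B)\ge3/4$.*

**Proof.** Put $T=T(B)$ and $\eta=2^{-r-3}$. Call a cell $x\supseteq B$ *typical* if

$$\frac{P(x_{T\cup V})}{P(B)}\ge\eta\,\frac{P(x_V)}{P(x_{T\cap V})}\qquad\text{for all }V\subseteq\{1,\dots,r\}.$$

For fixed $V$, both fractions are probability functions of $x_{V\setminus T}$, and the left one is its conditional law given $x\supseteq B$. So the inequality fails with conditional probability at most $\eta$. Typical cells therefore have conditional probability at least $7/8$. Since $\theta(\cdot)$ is additive, a typical cell satisfies

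$$e^{\phi(x_V)}\le\eta^{-1}e^{\phi(x_{T\cup V})}\,e^{\phi(x_{T\cap V})-\phi(B)}\qquad\text{for all }V.\tag{B.5}$$

By (B.1), $e^{\phi(x_{T\cup V})}\le D(x)W(x,B)$ and $D(x)\le\sum_Ve^{\phi(x_V)}$. Also $\phi(x_{T\cap V})\le F(B)$. Summing (B.5) over $V$ thus gives

$$W(x,B)\ge2^{-r}\eta\,e^{\phi(B)-F(B)}.$$

Averaging over $x$ proves the first claim.

Now let $B$ be strong. If $V\not\supseteq T$, then $x_{T\cap V}$ is a proper sub-block of $B$, so $\phi(x_{T\cap V})-\phi(B)<-\tau$. A cell $y\not\supseteq B$ has $x\cap y=x_V$ for such a $V$. By (B.1) and (B.5), a typical $x$ has

$$1-W(x,B)\le2^r\eta^{-1}e^{-\tau}=1/8.$$

Hence $\omega(B)\ge(7/8)^2\ge3/4$. ∎

**LEMMA B.2.** *For $\theta\in\Theta_k$, the alphabet $\Lambda(\theta)$ has at most $5k$ letters in each coordinate. As $\theta$ ranges over $\Theta_k$, at most $(21kr^2)^{r^2}$ different alphabets occur.*

**Proof.** Suppose $d\ge1$ letters of one coordinate occur in strong blocks $B_1,\dots,B_d$, one letter in each. No cell contains two of these blocks, so the vectors $e_{B_i}$ are orthonormal. The matrix $\Sigma=(e_{B_i}'Se_{B_j})_{i,j}$ is similar, through a diagonal matrix, to the matrix with entries

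$$\sum_{x\supseteq B_i}\frac{p(x)}{P(B_i)}W(x,B_j).$$

This matrix is nonnegative and has row sums at most one. By Lemma B.1 its diagonal entries are at least $3/4$. Gershgorin's theorem shows that its eigenvalues have modulus at least $1/2$, so $|\det\Sigma|\ge2^{-d}$.

The singular values of $\Sigma$ are bounded by the corresponding ones of $S$. Minkowski's determinant inequality then gives

$$k\ge\log\det(I+\Sigma'\Sigma)\ge d\log\big(1+|\det\Sigma|^{2/d}\big)\ge d\log(5/4).$$

Thus $d\le5k$, and $|\Lambda(\theta)|\le5kr$.

Next let $\mathcal B$ be the family of blocks that are strong at some $\theta\in\Theta_k$. Suppose that $5kr+1$ members $B_1,B_2,\dots$ of $\mathcal B$ have the same coordinates, and that all their pairwise intersections equal $B_0$. Label them so that $P(B_1)$ is smallest, and take $\theta\in\Theta_k$ at which $B_1$ is strong. At this $\theta$, for every $i$,

$$\psi(B_i^*)\ge\psi(B_i)\ge\psi(B_1)>\max_{B'\subseteq B_0}\psi(B').$$

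So $B_i^*$ is not contained in $B_0$. By (B.4), each of the disjoint sets $B_i\setminus B_0$ contains a letter of $\Lambda(\theta)$. This contradicts $|\Lambda(\theta)|\le5kr$.

Applying the sunflower lemma to each set of coordinates, we get

$$|\mathcal B|\le2^r\,r!\,(5kr)^r\le(10kr^2)^r.$$

Whether a member of $\mathcal B$ is strong is decided by at most $2^r$ strict affine inequalities in $\theta$. On $\Theta_k$ these inequalities determine $\Lambda(\theta)$. The number of alphabets is therefore at most $(2^r|\mathcal B|+1)^r\le(21kr^2)^{r^2}$. ∎

**LEMMA B.3.** *For all $c_1,\dots,c_r$, all positive $p$, all $k\ge1$, and $0<\varepsilon\le1$,*

$$\log\mathcal N(\{S:\theta\in\Theta_k\},\varepsilon)\le Cr^2\log(2kr)+Cr\log(1/\varepsilon).$$

**Proof.** By Lemma B.2, it suffices to treat those $\theta\in\Theta_k$ that have a given alphabet $\Lambda$. Define the *type* of a block $B$ to be the pair $(T(B),B\cap\Lambda)$. The number $K$ of types is at most $(5k+2)^r\le(7k)^r$. Put

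$$\ell(B)=\tfrac12\log\sum_{B'\text{ of the same type as }B}e^{2\phi(B')}.$$

Then $\ell(B)\ge\phi(B)$, and $\ell(B)-\theta(B)$ does not depend on $\theta$. We thus have one affine function of $\theta$ for each type.

*Step 1: a bound on $\ell$.* Blocks of one type give orthonormal vectors $e_{B'}$. By (B.3), the sum of $\omega(B')^2$ over a type is at most $\|S\|_F^2\le5^rk$. By (B.4), every $B'$ of the same type as $B$ has $F(B')\le F(B\cap\Lambda)+\tau r$. The first part of Lemma B.1 now gives

$$\ell(B)\le F(B\cap\Lambda)+\zeta_0,\qquad\zeta_0:=\tau r+(2r+4)\log2+\tfrac12\log(5^rk).$$

If $B\subseteq x$, then $F(B\cap\Lambda)\le\log D(x)$ by (B.1). Therefore

$$D(x)\ge e^{\ell(B)-\zeta_0}\qquad\text{for all }B\subseteq x.\tag{B.6}$$

*Step 2: the classes.* Set

$$\delta=\frac{\varepsilon}{7(7k)^{r/2}},\qquad\gamma=2^{-r-1}\delta,\qquad\zeta=\zeta_0+\log(1/\gamma).$$

Form the classes of the $K$ functions $\ell$ with these values of $\zeta$ and $\delta$. By (A.3), the logarithm of their number is at most $Cr^2\log(2k)+Cr\log(1/\varepsilon)$.

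Take $\theta,\theta'\in\Theta_k$ with alphabet $\Lambda$ and in the same class. It remains to show that their matrices are within distance $\varepsilon$. For each cell $x$, let $B_x\subseteq x$ maximize $\ell$ at $\theta$. Call the entry $(x,y)$ *minor* if $\ell(x\cap y)-\ell(B_x)\le-\zeta$ at $\theta$, and hence at $\theta'$. Call it *major* otherwise.

*Step 3: minor entries.* Let $(x,y)$ be minor and put $B=x\cap y$. Applying (B.6) to $B_x$ shows that, at both points,

$$e^{\phi(B)}/D(x)\le\gamma\,e^{\phi(B)-\ell(B)}\le\gamma.\tag{B.7}$$

By (B.2) and the definition of $\ell$, the squares of the minor entries of either matrix sum to at most

$$\gamma^2\sum_Be^{2\phi(B)-2\ell(B)}\sum_{x,y}e_B(x)^2e_B(y)^2=\gamma^2K.$$

*Step 4: major entries.* By (B.1) and (B.7), the minor terms make up a fraction at most $2^r\gamma=\delta/2$ of $D(x)$ at either point. For a major entry, $\theta(x\cap y)-\ell(B_x)$ differs by a constant from $\ell(x\cap y)-\ell(B_x)$. It therefore changes by at most $\delta$ between the two points. It follows that $\log D(x)-\ell(B_x)$ changes by at most $2\delta$. Hence $\log S_{xy}$ changes by at most $3\delta$ for every major entry.

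Combining Steps 3 and 4 with (B.3), we obtain

$$\|S(\theta)-S(\theta')\|_F\le3\delta\{\|S(\theta)\|_F+\|S(\theta')\|_F\}+2\gamma\sqrt K\le7\delta(7k)^{r/2}=\varepsilon.\qquad∎$$
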